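# The Cost of Tracing the Full Gradient Method with Curvature Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature-aided incremental aggregated gradient (CIAG) method imitates the full gradient (FG) method using stale Taylor models of the component functions. It is known to match the asymptotic rate of FG on strongly convex problems. We ask whether it also reproduces the FG *iterates*, and how many passes over the data any method needs for this task. We first show that, on convex problems, CIAG stays within $36\gamma L_HKR^2$ of the FG trajectory for all time. Here $\gamma$ is the step size, $K\le 1/(200\gamma L_HR)$ bounds the delays, $L_H$ is the Hessian Lipschitz constant and $R$ bounds the initial distance to a solution. We then determine the deterministic second-order complexity of tracing $k$ FG iterations to accuracy $\epsilon R$. For $\gamma L_HR\le1$ and $\kappa=\gamma kL_HR$, it is
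$$\Theta\Big(\min\Big\{k,\ 1+(\kappa/\epsilon)^{2/7}+\epsilon^{-1}\log\big(1+\sqrt{\kappa\epsilon}\big)\Big\}\Big)$$
passes, with absolute constants. This gives three regimes. CIAG is optimal at high accuracy, second-order acceleration is optimal at low accuracy, and in between the cost depends on $L_H$ only through a logarithm, which cannot be removed.

## 1 Introduction

Consider the convex finite sum problem and its FG trajectory,
$$\min_{\theta\in\mathbb R^d}F(\theta):=\sum_{i=1}^mf_i(\theta),\qquad x^{j+1}=x^j-\gamma\nabla F(x^j),\quad x^0=\theta^0. \tag{1}$$
Every FG iteration costs a pass over the $m$ components. The CIAG method of Wai, Shi, Nedić and Scaglione [1] replaces each component gradient by its linearization at an earlier iterate, as the incremental Newton method [4] does. The main finding of [1] is that one such step is asymptotically as good as one FG step. That result, like its accelerated and stochastic versions [2, 3], compares convergence *rates*. Rates do not determine where a method is when it is stopped early, or which minimizer it selects when there are many. We therefore study the *tracing problem*: compute $x^0,\dots,x^k$ to within $\epsilon R$ using as few passes as possible.

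The closest prior results come from two areas. In numerical analysis, CIAG with simultaneous refreshes is a discrete counterpart of the exponential Rosenbrock–Euler scheme [5]. The optimal error for twice differentiable vector fields is known to be of order $N^{-2}$ after $N$ evaluations [6]. The constants there depend on the product of the Lipschitz constant and the horizon, which here can be as large as $k$. For convex gradient flows, the implicit Euler scheme has first-order error bounds that are free of this product [7, 8], but they count exact proximal steps rather than oracle calls. In optimization, the second-order complexity of reaching an objective gap $\eta$ is $\Theta((L_HR^3/\eta)^{2/7})$ [9–12], and this places no requirement on the path taken. To our knowledge, the second-order complexity of the convex tracing problem has not been determined.

This paper gives two results. Theorem 1 shows that CIAG traces FG uniformly in time, without strong convexity. Theorem 2 gives matching upper and lower bounds for tracing, summarized in Table 1.

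| Accuracy | Optimal number of passes | Attained by |
|---|---|---|
| $\epsilon\le1/\kappa$ | $\Theta(\sqrt{\kappa/\epsilon})$ | CIAG |
| $1/\kappa\le\epsilon\le\bar\epsilon$ | $\Theta(\epsilon^{-1}\log(2\kappa\epsilon))$ | Algorithm 1 |
| $\bar\epsilon\le\epsilon\le\epsilon_0$ | $\Theta((\kappa/\epsilon)^{2/7})$ | Algorithm 1 |

**Table 1.** The three regimes for large $\kappa=\gamma kL_HR$. Here $\bar\epsilon=\kappa^{-2/5}(\log\kappa)^{7/5}$ and $\epsilon_0$ is an absolute constant. Every entry is capped at $k$, the cost of FG itself.

### 1.1 Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, or the induced operator norms. The constants $c$, $C$, and those hidden in $\mathcal O,\Omega,\Theta$, are absolute. We set
$$M:=\gamma L_HR,\qquad \kappa:=kM .$$
Replacing $f_i$ by $\gamma R^{-2}f_i(R\,\cdot)$ reduces the problem to $\gamma=R=1$ and $L_H=M$. Algorithm 1 and all proofs use these *normalized units*.

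A *method* is a deterministic algorithm that knows $\theta^0,\gamma,L_H,R,k,\epsilon$. It adaptively calls an oracle that returns $f_i(\theta)$, $\nabla f_i(\theta)$ and $\nabla^2f_i(\theta)$ for a pair $(i,\theta)$ of its choice. It uses $N$ *passes* if no component is called more than $N$ times. The order of the calls and all other computations are unrestricted.

## 2 The Tracing Methods

Let $\tau_i^j\in\{0,\dots,j\}$ be the last iteration at which $f_i$ was called, all components being called at iteration $0$. The CIAG recursion is
$$\theta^{j+1}=\theta^j-\gamma\sum_{i=1}^m\Big(\nabla f_i(\theta^{\tau_i^j})+\nabla^2f_i(\theta^{\tau_i^j})(\theta^j-\theta^{\tau_i^j})\Big). \tag{2}$$
We allow any set of components, possibly empty, to be refreshed at an iteration. The largest delay is $a_j:=\max_i(j-\tau_i^j)$.

Since FG slows down over time, refreshes can become rarer. Put $H:=1/(200M)$. The *graded schedule* for accuracy $\epsilon$ refreshes all components at the iterations
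$$\lceil \ell^2\epsilon H/4\rceil\quad\text{and}\quad\lceil \ell H\rceil,\qquad \ell=0,1,2,\dots \tag{3}$$

When $\kappa\epsilon>1$, we use CIAG only for the first part of the trajectory. After that, each run of $h_i$ FG steps is replaced by one inexact proximal step. The correction in line 5 is the extragradient step of Solodov and Svaiter [13].

> **Algorithm 1** (normalized units, $M\le1$, $\kappa\epsilon>1$).
>
> 1. Set $n=\lceil4/\epsilon\rceil$, $h_1=\lfloor1/M\rfloor$ and $t_0=nh_1$. Let $S\ge0$ be the least integer with $2^St_0\ge k$.
> 2. Run CIAG for $t_0$ iterations with the graded schedule for accuracy $1/n$. Set $y^0=\theta^{t_0}$ and $g^0=0$.
> 3. For $0\le l<S$ and $ln<i\le(l+1)n$, set
> $$h_i=2^lh_1,\quad t_i=t_{i-1}+h_i,\quad c_i=1+(Mh_in^{-3/2})^{2/7},\quad \rho_i^2=\frac{c_i}{n^2\sum_{i'}c_{i'}}.$$
> Then perform lines 4 and 5 for $i=1,\dots,nS$.
> 4. Starting from $y^{i-1}-h_ig^{i-1}$, use Lemma 3 to find $z^i$ such that $r^i:=z^i-y^{i-1}+h_i\nabla F(z^i)$ has norm at most $\rho_i$.
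> 5. Set $g^i=\nabla F(z^i)$ and $y^i=y^{i-1}-h_ig^i$.
> 6. **Return** $\theta^j$ for $j\le t_0$, and the linear interpolation of the points $(t_i,y^i)$ for $j>t_0$.

## 3 Convergence Analysis

We keep the smoothness assumptions of [1] and drop strong convexity.

**Assumption 1.** Each $f_i$ is convex and has an $L_{H,i}$-Lipschitz Hessian, where $\sum_iL_{H,i}\le L_H$ and $L_H>0$.

**Assumption 2.** The gradient of $F$ is $L$-Lipschitz for some $L\le1/\gamma$.

**Assumption 3.** $F$ has a minimizer $\theta^\star$ with $\|\theta^0-\theta^\star\|\le R$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<K\le H=1/(200\gamma L_HR)$. Suppose that $a_j\le\min\{\sqrt{Kj},H\}$ for all $j$, which holds in particular if all delays are at most $K$. Then the CIAG iterates satisfy, for all $j\ge1$,*
$$\|\theta^j-x^j\|\le36\,\gamma L_HKR^2,\qquad F(\theta^j)-F(\theta^\star)\le\frac{R^2}{\gamma j}. \tag{4}$$
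*Moreover, $\theta^j$ converges to a minimizer within $36\gamma L_HKR^2$ of the one selected by FG.*

Let $N^\star$ be the least number of passes with which some method returns points $\hat x^j$ satisfying $\max_{j\le k}\|\hat x^j-x^j\|\le\epsilon R$, in every dimension and on every instance that obeys Assumptions 1–3.

**Theorem 2.** *There is an absolute constant $\epsilon_0\in(0,1)$ such that, for all $m,k\ge1$, $0<\gamma L_HR\le1$ and $0<\epsilon\le\epsilon_0$,*
$$N^\star=\Theta\Big(\min\Big\{k,\ 1+\Big(\frac\kappa\epsilon\Big)^{2/7}+\frac{\log(1+\sqrt{\kappa\epsilon})}{\epsilon}\Big\}\Big). \tag{5}$$
*If $\kappa\epsilon\le1$, CIAG with the graded schedule attains this bound. Otherwise the cheaper of Algorithm 1 and FG attains it. The lower bound holds even if only $x^k$ is to be approximated.*

### 3.1 Proof Sketch of Theorems 1 and 2

The complete proofs are in Sections 5–7.

The FG map is nonexpansive, so the tracing error of CIAG is at most the sum of its gradient errors. These errors are quadratic in the recent steps. The squared steps are summable even with weights $j+1$, and so the total error is finite.

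In Algorithm 1, exact proximal steps trace FG to within $\mathcal O(1/n)$. The extragradient correction makes the residuals add in squares. The squared errors of the warm starts also sum to $\mathcal O(n^{-2})$. The subproblems are therefore posed on balls of typical radius $\mathcal O(n^{-3/2})$, which leads to the term $(\kappa/\epsilon)^{2/7}$.

In both lower bounds, a coordinate acts as a clock that passes through $n$ windows, and each window pushes the iterate in a hidden direction. The first construction has clocks at $S$ time scales, arranged so that one call inspects only one window of one clock. This produces the logarithm. The second hides $b$ directions in each window, and one call reveals only one of them.

### 3.2 Optimality of the CIAG Method

**Cyclic selection —** Under the cyclic rule we have $K=m$, and the first $m$ iterations use two passes. Apply Proposition 1 below with $S=1$, $n=4$ and $k=m$, for $m$ above an absolute constant. It shows that *every* two-pass method has worst-case error $\Omega(R\min\{1,\gamma L_HmR\})$. The first bound in (4) is thus optimal up to its constant.

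**Counting individual calls —** Proposition 1 bounds the total number of calls, on instances with $L_{H,i}=L_H/m$. For $\kappa\epsilon\le1$, CIAG is therefore optimal in this finer measure too.

**Taking the full step —** Theorem 1 permits $\gamma=1/L$ as soon as $R\le L/(200KL_H)$. The conditions in [1, 2] require $\mu$-strong convexity and $R=\mathcal O(\mu/(K^2L_H))$ for the same step.

## 4 Conclusions

CIAG follows the FG trajectory for all time on convex problems. At high accuracy, no deterministic method does so with fewer oracle calls, up to a constant factor. At lower accuracy the optimal cost passes through two further regimes.

Our lower bounds concern deterministic methods in high dimension. The term $(\kappa/\epsilon)^{2/7}$ is proved necessary for the number of passes, and not for the average number of calls per component. We do not determine the randomized complexity.

## 5 Proof of Theorem 1

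In normalized units $F$ is convex and 1-smooth, so $T:=\mathrm{Id}-\nabla F$ is nonexpansive. Write $F^\star=F(\theta^\star)$, and recall the standard potential
$$V_j(\theta):=j\,(F(\theta)-F^\star)+\tfrac12\|\theta-\theta^\star\|^2 .$$

**Lemma 1.** *If $\theta^+=T\theta-e$, then*
$$V_{j+1}(\theta^+)\le V_j(\theta)-\tfrac{j+1}2\|\nabla F(\theta)\|^2+(j+1)\|e\|^2+\|\theta-\theta^\star\|\,\|e\| .$$

*Proof.* Let $g=\nabla F(\theta)$. Smoothness gives $F(\theta^+)\le F(\theta)-\frac12\|g\|^2+\frac12\|e\|^2$. Next, use $\langle g,\theta-\theta^\star\rangle\ge F(\theta)-F^\star+\frac12\|g\|^2$ and $\|T\theta-\theta^\star\|\le\|\theta-\theta^\star\|$ to obtain
$$\tfrac12\|\theta^+-\theta^\star\|^2\le\tfrac12\|\theta-\theta^\star\|^2-(F(\theta)-F^\star)+\|\theta-\theta^\star\|\|e\|+\tfrac12\|e\|^2 .$$
Add $j+1$ times the first inequality to this one. ∎

Write (2) as $\theta^{t+1}=T\theta^t-e^t$. By Assumption 1,
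$$\|e^t\|\le\tfrac M2\ell_t^2,\qquad \ell_t:=\max_i\|\theta^t-\theta^{\tau_i^t}\| .$$
Define
$$E_j=\sum_{t<j}\|e^t\|,\qquad U_j=\sum_{t<j}(t+1)\|e^t\|^2,\qquad W_j=\sum_{t<j}(t+1)\|\theta^{t+1}-\theta^t\|^2 .$$
Nonexpansiveness gives $\|\theta^j-x^j\|\le E_j$ and $\|\theta^j-\theta^\star\|\le1+E_j$. We show by induction that
$$E_j\le36MK\le0.18,\qquad W_j\le4. \tag{6}$$
The case $j=0$ is trivial. Assume (6) for $j$. Then $\|\theta^t-\theta^\star\|\le2$ and $\ell_t\le4$ for all $t\le j$. Also $\ell_0=0$.

There are at most $4K$ indices with $1\le t<4K$, and each has $t+1\le8K$. They contribute at most $64K$ to $\sum_{t\le j}\ell_t^2$, and at most $512K^2$ to $\sum_{t\le j}(t+1)\ell_t^2$.

For $t\ge4K$ we have $a_t\le t/2$, and by the Cauchy–Schwarz inequality,
$$\ell_t^2\le a_t\sum_{s=t-a_t}^{t-1}\|\theta^{s+1}-\theta^s\|^2 .$$
Each pair $(s,t)$ here has $t\le2s$, and hence $t-s\le a_t\le A_s:=\min\{\sqrt{2Ks},H\}$. A given $s$ therefore appears for at most $A_s$ values of $t$, each time with coefficient at most $A_s$. It follows that
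$$\sum_{t\le j}\ell_t^2\le64K+2KW_j\le72K,\qquad\sum_{t\le j}(t+1)\ell_t^2\le512K^2+2H^2W_j\le520H^2 .$$
Thus $E_{j+1}\le36MK$. Since $\|e^t\|^2\le4M^2\ell_t^2$, we also get $U_{j+1}\le2080M^2H^2=0.052$. Summing Lemma 1 yields
$$V_{j+1}(\theta^{j+1})+\tfrac12\sum_{t\le j}(t+1)\|\nabla F(\theta^t)\|^2\le\tfrac12+U_{j+1}+2E_{j+1}\le0.912. \tag{7}$$
Finally, $\|\theta^{t+1}-\theta^t\|^2\le2\|\nabla F(\theta^t)\|^2+2\|e^t\|^2$ gives $W_{j+1}\le4(0.912)+2(0.052)<4$. This closes the induction, and (4) follows from (6) and (7).

The iterates are bounded, so they have a cluster point $\bar\theta$, which is a minimizer by (4). For $j\ge t$ we have $\|\theta^j-\bar\theta\|\le\|\theta^t-\bar\theta\|+\sum_{s\ge t}\|e^s\|$. Hence $\theta^j\to\bar\theta$. The same argument applies to FG, and the last claim follows by taking the limit in (4). ∎

## 6 Proof of Theorem 2: Upper Bound

### 6.1 The case $\kappa\epsilon\le1$

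Put $K=\epsilon H$. Under the schedule (3), the last refresh time $\tau\le j$ satisfies $j-\tau\le H$ and $\sqrt j-\sqrt\tau\le\sqrt K/2$. The latter implies $j-\tau\le\sqrt{Kj}$. Theorem 1 then bounds the error by $36MK\le\epsilon$.

The number of refreshes before time $k$ is at most $k$. Since $\kappa\le\sqrt{\kappa/\epsilon}$, it is also at most
$$1+2\sqrt{k/K}+k/H\le1+229\sqrt{\kappa/\epsilon}. \tag{8}$$
This agrees with (5), because $\log(1+u)=\Theta(u)$ on $[0,1]$.

### 6.2 The case $\kappa\epsilon>1$: accuracy

We have $Mt_0/n\le1$, so Section 6.1 applies to line 2 of Algorithm 1. That line costs $\mathcal O(n)$ passes and has error at most $1/n$. If $S=0$ we are done, so let $S\ge1$. Since $1/(2M)\le h_1\le1/M$ and each value of $c_i$ is repeated $n$ times,
$$2^S\le\kappa\epsilon,\qquad\sum_i\rho_i^2=n^{-2},\qquad\rho_i\le n^{-3/2}. \tag{9}$$

Introduce the exact proximal sequence
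$$p^0=x^{t_0},\qquad p^i=p^{i-1}-h_iq^i,\qquad q^i:=\nabla F(p^i).$$
Let $\bar p^j$ be the linear interpolation of the points $(t_i,p^i)$. The next lemma adapts the energy argument of [7, 8] to discrete time and a graded mesh.

**Lemma 2.** *We have $\sum_ih_i^2\|q^i-q^{i-1}\|^2\le4/n^2$ and $h_1^2\|q^0\|^2\le2/n^2$. Moreover, $\|\bar p^j-x^j\|\le2/n$ for $t_0\le j\le t_{nS}$.*

*Proof.* Lemma 1 with $e=0$ gives $V_{t_0}(p^0)\le\frac12$ and $\sum_j(j+1)\|\nabla F(x^j)\|^2\le1$. The norms $\|\nabla F(x^j)\|=\|x^{j+1}-x^j\|$ are nonincreasing. Hence $\|q^0\|^2\le2/t_0^2$, which is the second claim.

By convexity,
$$F(p^i)\le F(p^{i-1})-h_i\|q^i\|^2,\qquad\tfrac12\|p^i-\theta^\star\|^2\le\tfrac12\|p^{i-1}-\theta^\star\|^2-h_i(F(p^i)-F^\star).$$
Therefore $V_{t_i}(p^i)\le V_{t_{i-1}}(p^{i-1})-t_{i-1}h_i\|q^i\|^2$. As $t_{i-1}\ge nh_i$, we obtain $\sum_ih_i^2\|q^i\|^2\le1/(2n)$.

Monotonicity of $\nabla F$ gives $\alpha_i:=\langle q^{i-1}-q^i,q^i\rangle\ge0$, and
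$$\|q^{i-1}\|^2-\|q^i\|^2=2\alpha_i+\|q^i-q^{i-1}\|^2 .$$
In particular, $\|q^i\|$ is nonincreasing. Multiply this identity by $h_i^2$ and telescope within each block of $n$ steps. For $l\ge1$, bound $\|q^{ln}\|^2$ by the average of $\|q^i\|^2$ over the preceding block. This gives
$$\sum_ih_i^2\big(2\alpha_i+\|q^i-q^{i-1}\|^2\big)\le\sum_{l<S}4^lh_1^2\|q^{ln}\|^2\le\frac2{n^2}+\frac4n\sum_ih_i^2\|q^i\|^2\le\frac4{n^2}, \tag{10}$$
which proves the first claim.

For $t_{i-1}\le j<t_i$, let $B(\theta)=F(\theta)-F(p^i)-\langle q^i,\theta-p^i\rangle$. This function is convex, 1-smooth and nonnegative, so $\|\nabla B\|^2\le2B$. Since $x^{j+1}-\bar p^{j+1}=x^j-\bar p^j-\nabla B(x^j)$,
$$\|x^{j+1}-\bar p^{j+1}\|^2-\|x^j-\bar p^j\|^2=2\langle\nabla B(x^j),\bar p^j-x^j\rangle+\|\nabla B(x^j)\|^2\le2B(\bar p^j).$$
By convexity and $B(p^i)=0$, we have $B(\bar p^j)\le B(p^{i-1})\le h_i\alpha_i$. Summing over $j$ and using (10) proves the last claim. ∎

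We now compare $y^i$ with $p^i$. Put $\Delta^i=y^i-p^i$ and $w^i=h_i(g^i-q^i)$, so that $\Delta^{i-1}=\Delta^i+w^i$. As $z^i=y^i+r^i$, monotonicity gives $\langle w^i,\Delta^i+r^i\rangle\ge0$. Thus
$$\|\Delta^{i-1}\|^2\ge\|\Delta^i\|^2-2\langle w^i,r^i\rangle+\|w^i\|^2\ge\|\Delta^i\|^2+\tfrac12\|w^i\|^2-2\rho_i^2 .$$
With $\|\Delta^0\|\le1/n$ and (9), this yields
$$\max_i\|\Delta^i\|^2\le3/n^2,\qquad\sum_{i\ge1}\|w^i\|^2\le6/n^2. \tag{11}$$
The output of Algorithm 1 therefore has error at most $(2+\sqrt3)/n\le\epsilon$.

### 6.3 The case $\kappa\epsilon>1$: cost

We use the following published result [10, Theorem 5]; see also [11]. Let $\Phi$ be convex with an $M$-Lipschitz Hessian. Given a point within a known distance $D$ of a minimizer, a deterministic method reaches objective gap $\eta$ with $\mathcal O(1+(MD^3/\eta)^{2/7})$ second-order oracle calls.

**Lemma 3.** *Let $\Phi(z)=F(z)+\|z-y\|^2/(2h)$ and $\rho>0$. From a point at unknown distance $d_0$ from the minimizer of $\Phi$, one can find $z$ with $h\|\nabla\Phi(z)\|\le\rho$ in*
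$$\mathcal O\big((1+(Mh\rho)^{2/7})(1+d_0/\rho)\big)$$
*passes.*

*Proof.* Suppose first that a bound $D\ge\max\{d_0,\rho\}$ is known. The function $\Phi$ is $(1/h)$-strongly convex. The cited result with $\eta=D^2/(8h)$ therefore halves the distance bound in $\mathcal O(1+(MhD)^{2/7})$ passes. Repeat until the bound is $D'\le\frac12\min\{\rho,1/(Mh)\}$. The total cost is
$$\mathcal O\big((MhD)^{2/7}+1+\log(D/\rho)+\log(1+Mh\rho)\big)=\mathcal O\big((1+(Mh\rho)^{2/7})D/\rho\big).$$
Now take one Newton step. It lands within $MhD'^2/2\le D'$ of the minimizer, so its length is at most $2D'$. At the new point, $h\|\nabla\Phi\|\le\frac{Mh}2(2D')^2\le\rho$.

For unknown $d_0$, try $D=\rho,2\rho,4\rho,\dots$ from the same starting point. Give each attempt the budget above, and test its residual. An attempt succeeds once $D\ge d_0$, and the budgets sum geometrically. ∎

As in [10], we sum the costs by bounding the sum of the squared starting distances. Let $P_i=(\mathrm{Id}+h_i\nabla F)^{-1}$, and let $d_i$ be the distance from the warm start in line 4 to $P_iy^{i-1}$. The map $P_i$ is nonexpansive and $z^i=P_i(y^{i-1}+r^i)$, so $\|y^i-P_iy^{i-1}\|\le2\rho_i$. With $w^0:=-h_1q^0$, we obtain
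$$d_i\le2\rho_i+h_i\|g^i-g^{i-1}\|\le2\rho_i+\|w^i\|+h_i\|q^i-q^{i-1}\|+2\|w^{i-1}\| .$$
By (9), (11) and Lemma 2, $\sum_id_i^2=\mathcal O(n^{-2})$.

By Lemma 3 and (9), step $i$ costs $\mathcal O(c_i(1+d_i/\rho_i))$ passes. The choice of $\rho_i$ gives $\sum_ic_i^2/\rho_i^2=n^2(\sum_ic_i)^2$. The Cauchy–Schwarz inequality then bounds the total cost by $\mathcal O(\sum_ic_i)$. Finally,
$$\sum_ic_i\le nS+n\sum_{l<S}(2^ln^{-3/2})^{2/7}=\mathcal O\big(\epsilon^{-1}\log(\kappa\epsilon)+(\kappa/\epsilon)^{2/7}\big).$$
Adding the $\mathcal O(n)$ passes of line 2, and recalling that FG uses $k$ passes, proves the upper bound. ∎

## 7 Proof of Theorem 2: Lower Bound

The lower bound rests on two propositions, proved in Sections 7.2 and 7.3. In both, $M\le1$, and "error" means $\|\hat x^k-x^k\|$ on some instance satisfying Assumptions 1–3.

**Proposition 1.** *There is $c_0\in(0,1/16]$ with the following property. Let $n,S\ge1$ be integers with $\Lambda:=5\cdot20^{S-1}/k\le c_0/n$. Every method that makes at most $mnS/2$ calls in total has error at least*
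$$\frac{c_0}n\min\Big\{1,\frac M{\Lambda n\sqrt S}\Big\}.$$

**Proposition 2.** *There is $C_0\ge1$ with the following property. Let $n,b\ge1$ be integers with $\kappa\ge C_0n^{5/2}b^{7/2}$. Every method that uses at most $nb/2$ passes has error at least $1/(C_0n)$.*

Suppose that a method with $N$ passes always has error at most $\epsilon\le\epsilon_0:=\min\{c_0/2,1/(2C_0)\}$. Comparing $F=0$ with $F=\frac12\|\theta-\theta^\star\|^2$, where $\|\theta^0-\theta^\star\|=1$, shows that $N\ge1$. Write $\mathcal B=\epsilon^{-1}\log(1+\sqrt{\kappa\epsilon})$.

Apply Proposition 1 with $S=1$ and $n=2N$. Either its hypothesis fails, so that $N>c_0k/10$, or
$$\epsilon\ge\frac{c_0}{2N}\min\Big\{1,\frac\kappa{10N}\Big\}.$$
Hence $N=\Omega(\min\{k,1/\epsilon,\sqrt{\kappa/\epsilon}\})$. For $\kappa\epsilon\le3$ this is $\Omega(\min\{k,\mathcal B\})$.

For $\kappa\epsilon>3$, take $n=\lfloor c_0/(2\epsilon)\rfloor$, and let $S$ be the largest integer with $5\cdot20^{S-1}\sqrt S\le c_0\kappa/n$. Since $c_0\kappa/n\ge2\kappa\epsilon>6$, we have $S\ge1$ and $S=\Omega(\log(\kappa\epsilon))$. Also $\Lambda\le c_0M/(n\sqrt S)\le c_0/n$. The error bound of Proposition 1 is then $c_0/n>\epsilon$, so $N>nS/2=\Omega(\mathcal B)$.

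Finally, take $n=\lfloor1/(2C_0\epsilon)\rfloor$ and $b=\lfloor(\kappa/(C_0n^{5/2}))^{2/7}\rfloor$. If $b\ge1$, Proposition 2 gives $N>nb/2=\Omega((\kappa/\epsilon)^{2/7})$. If $b=0$, then $\kappa=\mathcal O(\epsilon^{-5/2})$, and so
$$(\kappa/\epsilon)^{2/7}=\mathcal O\big(\min\{1/\epsilon,\,1+\sqrt{\kappa/\epsilon}\}\big)=\mathcal O(1+\mathcal B).$$
Together these estimates prove (5). ∎

### 7.1 Windows and clocks

Divide $(\frac12,\frac34)$ into $n$ open *windows* of length $1/(4n)$, indexed by $\nu\in[n]$. The *core* of a window is its closed middle half. By translating and rescaling one fixed bump, choose smooth functions $\beta_\nu:\mathbb R\to[-1,1]$ that equal $1$ on core $\nu$ and $-1$ outside window $\nu$. They satisfy $|\beta_\nu^{(p)}|\le Cn^p$ for $p\le3$.

**Lemma 4.** *Let $0<\lambda\le1/(16n)$, $s^0=1$ and $s^{j+1}=(1-\lambda)s^j+\xi^j$. Suppose that $|\xi^j|\le\lambda/4$, and that $\xi^j=0$ unless $s^j\in(\frac12,\frac34)$. Then:*

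*(a) $s^j\ge\frac34$ for $j\le1/(4\lambda)$, and $s^j\le\frac18$ for $j\ge5/\lambda$;*

*(b) each core contains $s^j$ for at least $1/(16n\lambda)$ indices $j<5/\lambda$.*

*Proof.* By induction, $0<s^{j+1}\le(1-\lambda/2)s^j$ and $s^j-s^{j+1}\le\lambda$. Hence $1-j\lambda\le s^j\le e^{-j\lambda/2}$, which gives (a). A core has length $1/(8n)\ge2\lambda$ and is crossed in steps of length at most $\lambda$, which gives (b). ∎

Note that (a) at time $j$ uses the hypotheses only at earlier times.

### 7.2 Proof of Proposition 1

**The instances.** Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\frac12,\infty)$. Fix a smooth $\omega:\mathbb R\to[0,2]$ with $\omega=0$ on $(-\infty,\frac18]$ and $\omega=2$ on $[\frac12,\infty)$.

Write $\theta=(s/\sqrt S,y)$, where $s\in\mathbb R^S$ and $y$ has sufficiently large dimension. The starting point has $s=(1,\dots,1)$ and $y=0$, so $\|\theta^0\|=1$.

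An instance is specified by orthonormal vectors $u_1,\dots,u_S$ and by sets of windows $J_{il}\subseteq[n]$, for $i\in[m]$ and $l\in[S]$. Let $\chi_{il}$ equal $\beta_\nu$ on each window $\nu\in J_{il}$, and $-1$ elsewhere. For a small absolute constant $a_0\in(0,1]$, put
$$\lambda_l=\frac{5\cdot20^{l-1}}k,\qquad z_l=n\sqrt S\,\langle u_l,y\rangle,\qquad a=a_0\min\Big\{1,\frac M{\Lambda n\sqrt S}\Big\},$$
and define
$$f_i=\frac1{mS}\sum_{l=1}^S\lambda_l\Big(\frac{s_l^2}2+\frac a{n^2}\psi(A_{il})\Big),\qquad A_{il}=\chi_{il}(s_l)+z_l-\sum_{l'>l}\omega(s_{l'}). \tag{12}$$

Consider the Hessian of $mSf_i$ in the variables $(s,z)$. The terms containing $\psi''$ are positive semidefinite. The remaining terms form a diagonal matrix in $s$, whose $l$th entry is at least $\lambda_l-Ca\sum_{l'\le l}\lambda_{l'}$. This is nonnegative for small $a_0$, so $f_i$ is convex. Also $F\ge0=F(0)$, so the origin is a minimizer.

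As a function of $\sqrt S\,\theta$, the argument $A_{il}$ has $p$th derivative of norm at most $Cn^p(S-l+1)$, for $p=1,2,3$. Moreover, $\sum_l\lambda_l(S-l+1)^3\le C\Lambda$. For small $a_0$, the chain rule gives
$$\|\nabla^2F\|\le(1+Ca)\Lambda\le1,\qquad\|\nabla^3f_i\|\le Ca\Lambda n\sqrt S/m\le M/m .$$
Thus Assumptions 1–3 hold.

**The adversary.** Run the method on the quadratic instance obtained by deleting the $\psi$ terms from (12). For each call to $f_i$, let $l$ be the largest index with $s_l>\frac12$, if there is one. If $s_l$ lies in window $\nu$, mark the triple $(i,l,\nu)$. Let $J_{il}$ consist of the windows $\nu$ for which $(i,l,\nu)$ is never marked. Choose the $u_l$ orthogonal to the $y$-parts of all queries and of the output.

At a query to $f_i$, all the variables $z_{l'}$ vanish. For $l'\ge l$ we have $\chi_{il'}(s_{l'})=-1$, and for $l'<l$ the argument $A_{il'}$ contains the term $-\omega(s_l)=-2$. If there is no such $l$, then $\chi_{il'}(s_{l'})=-1$ for every $l'$. In all cases $A_{il'}\le-1$ for every $l'$, so $f_i$ agrees with the quadratic near the query. The method therefore returns the same output on (12).

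Each call marks at most one triple. Hence the fractions $\phi_l:=\sum_i|J_{il}|/(mn)$ satisfy $\sum_l\phi_l\ge S/2$.

**The trajectory.** An FG step on (12) reads
$$z_l^+=z_l-\frac{a\lambda_l}m\sum_i\psi'(A_{il}),$$
$$s_l^+=(1-\lambda_l)s_l-\frac{a\lambda_l}{mn^2}\sum_i\psi'(A_{il})\chi_{il}'(s_l)+\frac{a\,\omega'(s_l)}{mn^2}\sum_{l'<l}\lambda_{l'}\sum_i\psi'(A_{il'}).$$
In particular, each $z_l$ is nonincreasing from $0$. For small $a_0$, the second term in $s_l^+$ meets the conditions on $\xi^j$ in Lemma 4 with $\lambda=\lambda_l$.

We claim that the last term always vanishes. Suppose that it has vanished for every $l$ before time $j$, and that $\omega'(s_l^j)\ne0$. By Lemma 4(a), $j<5/\lambda_l\le1/(4\lambda_{l'})$ for all $l'<l$. Hence $s_{l'}^j\ge\frac34$, so $A_{il'}\le-1$ and $\psi'(A_{il'})=0$. This proves the claim, and Lemma 4 applies to each $s_l$.

When $s_l^j$ lies in a core, we have $j<5/\lambda_l\le k$. We also have $j>1/(4\lambda_l)\ge5/\lambda_{l'}$ for $l'>l$, so all the $\omega$ terms in $A_{il}$ vanish. Suppose that $z_l^k\ge-\frac12$. Then $\psi'(A_{il})=1$ whenever $s_l^j$ lies in the core of a window in $J_{il}$. Lemma 4(b) gives
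$$|z_l^k|\ge\frac{a\lambda_l}m\sum_i\frac{|J_{il}|}{16n\lambda_l}=\frac{a\phi_l}{16}.$$
This bound is also true if $z_l^k<-\frac12$. Since the output is orthogonal to every $u_l$,
$$\|\hat x^k-x^k\|\ge\frac{\|z^k\|}{n\sqrt S}\ge\frac{\sum_l|z_l^k|}{nS}\ge\frac a{32n}.$$
Take $c_0=a_0/32$. ∎

### 7.3 Proof of Proposition 2

Each window will contain a maximum of shifted linear functions, as in [14, 15]. We smooth the maximum with a product kernel, following [16, 17], and include the short proof.

**Lemma 5.** *In every dimension there is a smooth convex function $\sigma$ such that:*

*(a) $\nabla\sigma(v)$ is a probability vector, and $\|\nabla^2\sigma\|,\|\nabla^3\sigma\|\le C$;*

*(b) near any point $v$, $\sigma$ does not depend on the coordinates with $v_i<\max_{i'}v_{i'}-1$.*

*Proof.* Let $\sigma(v)=\mathbb E\max_i(v_i+\zeta_i)$, where the $\zeta_i$ are independent with density $\pi(t)\propto\exp(-1/(1-4t^2))$ on $(-\frac12,\frac12)$. Convexity and (b) are immediate. The derivative $\partial_i\sigma$ is the probability that $i$ attains the maximum.

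Let $\varphi=(\log\pi)'$. Then $\mathbb E\varphi(\zeta_i)=0$, and both $\mathbb E\varphi^2$ and $\mathbb E|\varphi'|$ are finite. Move all but one of the derivatives onto the product density. For unit vectors $u,w$, this gives
$$|\nabla^2\sigma[w,u]|\le\mathbb E\Big|\sum_iu_i\varphi(\zeta_i)\Big|\le(\mathbb E\varphi^2)^{1/2},$$
$$|\nabla^3\sigma[w,u,u]|\le\mathbb E\Big|\Big(\sum_iu_i\varphi(\zeta_i)\Big)^2+\sum_iu_i^2\varphi'(\zeta_i)\Big|\le\mathbb E\varphi^2+\mathbb E|\varphi'| .$$
These bounds do not depend on the dimension. ∎

**The instances.** Write $\theta=(s,y)$, where $s\in\mathbb R$ and $y$ has sufficiently large dimension. Start from $(1,0)$. For a small absolute constant $a>0$, put
$$\lambda=\frac5k,\qquad\eta=\frac{a\lambda}{n^2},\qquad\delta=\frac\eta{8b},\qquad G^2=64\,nb\,\eta\lambda .$$
Given orthonormal vectors $u_{\nu r}$, for $\nu\in[n]$ and $r\in[b]$, define $v(\theta)\in\mathbb R^{1+nb}$ and $F$ by
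$$v_0=0,\qquad v_{\nu r}=\eta\beta_\nu(s)-2r\delta+G\langle u_{\nu r},y\rangle,\qquad F=\frac{\lambda s^2}2+\delta\,\sigma(v/\delta). \tag{13}$$
Take $f_1=F$ and $f_i=0$ for $i>1$.

Fix $a$ so that $\eta|\beta_\nu''|\le\lambda$ and $\eta|\beta_\nu'|\le\lambda/4$. Since $\sigma$ is convex and $\nabla\sigma$ is a probability vector, the first inequality makes $F$ convex. By Lemma 5(b), $\nabla F(0)=0$, so the origin is a minimizer.

Put $\Gamma=(nb)^{3/2}$, so that $G/\delta=\Theta(\Gamma)$. At any $s$, at most one $\beta_\nu$ has nonzero derivatives. The $\beta_\nu$ terms thus contribute $\mathcal O(b^{3/2}n^p)$ to the $p$th derivative of $v/\delta$, and that derivative is $\mathcal O(\Gamma^p)$ for $p=1,2,3$. By the chain rule,
$$\|\nabla^2F\|\le\lambda+C\delta\Gamma^2=\mathcal O(nb^2/k),\qquad\|\nabla^3F\|\le C\delta\Gamma^3=\mathcal O(n^{5/2}b^{7/2}/k).$$
Recall that $k\ge\kappa\ge C_0n^{5/2}b^{7/2}$. For large $C_0$, these two bounds are at most $1$ and $M$ respectively, so Assumptions 1–3 hold. For large $C_0$ we also have $\lambda\le1/(16n)$ and $G^2\le\eta$.

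**The adversary.** The vectors $u_{\nu r}$ are chosen as the calls to $f_1$ arrive. Suppose that a query has $s$ in window $\nu$, and that some vector of this window is still unchosen. Choose the one with the least index $r$, orthogonal to the vectors already chosen and to the $y$-parts of all queries so far, including the current one. In all cases, answer using (13) with the unchosen vectors set to zero. At the end, choose the remaining vectors orthogonal also to the output. There are at least $nb/2$ of them.

These answers agree with the final function. Indeed, a vector that is unchosen when a query is answered ends up orthogonal to that query, so the value of $v$ there is unchanged. Its coordinate lies more than $\delta$ below the maximum:

- if $s$ is outside its window, the coordinate is at most $v_0-\eta-2\delta$;
- if $s$ is inside its window, the coordinate is at least $2\delta$ below the one just chosen.

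By Lemma 5(b), the provisional and final functions coincide near the query.

**The trajectory.** The coordinate $s$ of the FG iterates satisfies the hypotheses of Lemma 4. Put $Y_{\nu r}=-G\langle u_{\nu r},y\rangle$ and $P=\nabla\sigma(v/\delta)$. An FG step gives
$$Y_{\nu r}^+=Y_{\nu r}+G^2P_{\nu r}.$$
If $Y_{\nu r}\ge\eta$, then $v_{\nu r}\le-2\delta$, and so $P_{\nu r}=0$. Each $Y_{\nu r}$ is therefore nondecreasing and stays in $[0,2\eta]$.

We claim that $Y_{\nu r}^k>\eta/2$ for every pair $(\nu,r)$. Suppose that this fails for some pair. Whenever $s^j$ lies in core $\nu$, we have $j<k$, and hence
$$v_{\nu r}\ge\eta-\eta/4-\eta/2>\delta .$$
At these times $v_0$ and the coordinates of all other windows are nonpositive. Lemma 5 then gives $\sum_{r'}P_{\nu r'}=1$. By Lemma 4(b),
$$\sum_{r'}Y_{\nu r'}^k\ge\frac{G^2}{16n\lambda}=4b\eta,$$
which contradicts $Y_{\nu r'}^k\le2\eta$.

Thus $x^k$ has a component larger than $\eta/(2G)$ in absolute value along every $u_{\nu r}$. The output is orthogonal to at least $nb/2$ of these vectors, so
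$$\|\hat x^k-x^k\|\ge\sqrt{\frac{nb}2}\,\frac\eta{2G}=\frac{\sqrt{a/2}}{16\,n}.$$
This is at least $1/(C_0n)$ for large $C_0$. ∎
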